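# A Short Proof of the Flåm–Wets Existence and Finite Horizon Approximation Theorems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider proper discounted infinite horizon problems, posed on trajectories of finite present value, whose costs satisfy Grinold's growth condition. One separation argument in $R^n$ rewrites the objective as a constant plus a series of nonnegative terms. This gives a short proof of the theorems of Flåm and Wets: the objective is inf-compact for componentwise convergence, optimal solutions exist, and the lower finite horizon approximates converge. So do the upper ones, when tail-stationary trajectories are sustainable. Subsequences of optimal solutions are shown to converge in norm. Under the full form of the growth condition, the restriction to finite present value is shown to be automatic.

## 1. INTRODUCTION

Let an initial state $x_0\in R^n_+$, a discount factor $\alpha\in(0,1)$ and lower semicontinuous costs $f_t:R^{2n}\to R\cup\{+\infty\}$ be given. Our subject is the problem $P$:

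$$
\text{find } x=(x_t)_{t=1}^\infty,\ x_t\in R^n_+,\ \text{ that minimizes }\ \limsup_{N\to\infty}\sum_{t=1}^N\alpha^{t-1}f_t(x_{t-1},x_t). \tag{1.1}
$$

The costs may be nonconvex, time dependent and unbounded below.

Flåm and Wets [1], [2], extending work of Grinold [3], [4], treat $P$ on the trajectories of finite present value. For proper problems that satisfy a growth condition, they prove that $P$ has a solution [1, Theorem 5.4]. They also prove that it is the limit of finite horizon problems from below [1, Theorem 6.2] and, under a sustainability assumption, from above [1, Theorem 6.4]. Their proof contains three recession arguments by contradiction, a Fatou-type lemma, an appeal to the Eberlein–Šmulian theorem and two verifications of epi-convergence. It ends by invoking the theory of epi-convergent functions.

We prove all three results from one inequality. The growth condition yields an affine function $\psi$ and a number $\delta>0$ such that

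$$
f_t(y,z)+\alpha\psi(z)-\psi(y)\ \ge\ \delta|z|\qquad\text{for all } t \text{ and all } y,z\in R^n_+ .
$$

The terms in $\psi$ telescope along a trajectory. Because $\psi$ is affine, they also cancel exactly against the terminal criteria of both approximates. The objectives of all the problems therefore share one increasing sequence of lower semicontinuous minorants, and compactness and convergence follow from that.

Modifying costs by a telescoping price term is an old idea. It underlies the value losses of optimal growth theory, as in Gale [5], and dual prices have long been used in infinite horizon linear programming [3], [6]. In control theory the modified cost is called the rotated cost, and the inequality above has the form of discounted strict dissipativity; see Grüne and Krügel [7, Lemma 3.2]. Della Rossa, Freddi and Alves Lima [8] obtain compactness of finite horizon solutions from dissipativity in continuous time. In [7] and [8] dissipativity is a hypothesis, and Flåm and Fougères [9] assume that the level sets of the objective are bounded. The contribution here is to derive the inequality from the hypotheses of [1] and to use it for the whole proof. Our comparison is with the text of [1]. The papers [2], [3], [4] and [9] were consulted in abstract only, and [5] and [6] are cited from memory.

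Section 2 lists the assumptions and Section 3 describes the approximates. Existence is proved in Section 4 and convergence in Section 5. Section 6, which the main proof does not use, shows that one hypothesis of the convergence theorems in [1] is redundant.

## 2. ASSUMPTIONS

Let $X$ be the set of all trajectories $(x_t)_{t=1}^\infty$ in $R^n_+$. Each is understood to start from the given $x_0$. We equip $X$ with the metrizable topology of componentwise convergence. With $|\cdot|$ the $\ell^1$-norm of $R^n$, put

$$
S_N(x)=\sum_{t=1}^N\alpha^{t-1}f_t(x_{t-1},x_t),\qquad r_N(x)=\sum_{t>N}\alpha^{t-1}|x_t|,\qquad \|x\|=r_0(x).
$$

Call $x$ *summable* if $\|x\|<\infty$. As in [1, (5.15)], we identify $P$ with the minimization of

$$
F(x)=\begin{cases}\limsup_{N\to\infty}S_N(x)&\text{if } x \text{ is summable},\\ +\infty&\text{otherwise,}\end{cases}
$$

and we write $V=\inf F$. Define

$$
h_T=\operatorname{cl\,co}\ \inf_{t\ge T}f_t,\qquad h=h_1,\qquad g_T=\sup_{t\ge T}f_t ,
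$$

where cl co denotes the lower semicontinuous convex hull. These functions are lower semicontinuous, and $h\le h_T\le h_{T+1}$, $g_{T+1}\le g_T$, and $h_T\le f_t\le g_T$ for $t\ge T$. The recession function of $h$ is denoted by $\operatorname{rc}h$.

**2.1 ASSUMPTION.** *Properness.* We have $h>-\infty$, and $F(x)<\infty$ for some $x$.

**2.2 ASSUMPTION.** *Growth.* For all nonzero $z\in R^n_+$, $(\operatorname{rc}h)(\alpha z,z)>0$.

**2.3 ASSUMPTION.** *Sustainability.* Whenever $F(x)<\infty$,
$$\limsup_{T\to\infty}\ \alpha^{T-1}g_T(x_{T-1},x_{T-1})\le0 .$$

These assumptions require no more than those of [1]. The first follows from [1, Assumption 3.1], since the feasible trajectory there is normalized to be $0$. (In the convergence theorems of [1], every feasible trajectory is assumed summable in any case.) The second is [1, Assumption 3.3], the weaker of the two forms of Grinold's condition. The third is [1, Assumption 3.4], and is needed only for the upper approximates.

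Under Assumption 2.1 each $h_T$ is a proper convex function. Besides the separation of disjoint convex sets in $R^n$, we use two textbook facts about a proper lower semicontinuous convex function $k$ on $R^m$ [10, Theorems 12.1 and 13.3]:

- **(A)** $k$ is the supremum of its affine minorants.
- **(B)** $(\operatorname{rc}k)(w)$ is the supremum of $v\cdot w$ over the slopes $v$ of these minorants.

## 3. FINITE HORIZON APPROXIMATES

For $T\ge1$, the lower approximate $P_T$ of [1] minimizes

$$
F_T(x)=S_{T-1}(x)+\frac{\alpha^{T-1}}{1-\alpha}\,h_T\big((1-\alpha)x_{T-1}+\alpha x_T,\ x_T\big)
$$

over $x_1,\dots,x_T\in R^n_+$. The upper approximate $P^T$ minimizes

$$
F^T(x)=S_{T-1}(x)+\frac{\alpha^{T-1}}{1-\alpha}\,g_T(x_{T-1},x_{T-1})
$$

over $x_1,\dots,x_{T-1}\in R^n_+$. We regard a finite trajectory as an element of $X$ by repeating its last state forever, and set $F_T$ and $F^T$ equal to $+\infty$ off the respective closed sets of such elements. Both functions are then lower semicontinuous on $X$. Their infima are denoted by $V_T$ and $V^T$.

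A point $x$ is *$\varepsilon$-optimal* for $G$ if $G(x)\le\inf G+\varepsilon$, and *optimal* if this holds with $\varepsilon=0$. As in [1], every point is thus optimal for an infeasible problem. The next proposition shows that $P_T$ is always feasible, and that under Assumption 2.3 so is $P^T$ for large $T$. Its constructions are those of [1].

**3.1 PROPOSITION.** *Let Assumption 2.1 hold.*

*(i) For all $T$, $V_T\le V_{T+1}$ and $V^{T+1}\le V^T$.*

*(ii) If $F(x)<\infty$, there are $u^T\in X$ that agree with $x$ for $t<T$ and satisfy $F_T(u^T)\le F(x)$.*

*(iii) If $F(x)<\infty$ and Assumption 2.3 holds, there are $u^T\in X$ that agree with $x$ for $t<T$ and satisfy $\limsup_T F^T(u^T)\le F(x)$.*

PROOF. (i) Given $x$, let $z=(1-\alpha)x_T+\alpha x_{T+1}$. By the convexity of $h_T$,

$$
h_T\big((1-\alpha)x_{T-1}+\alpha z,\ z\big)\le(1-\alpha)f_T(x_{T-1},x_T)+\alpha h_{T+1}(z,x_{T+1}).
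$$

Hence $F_T(x_1,\dots,x_{T-1},z,z,\dots)\le F_{T+1}(x)$. Likewise $(1-\alpha)f_T+\alpha g_{T+1}\le g_T$ gives $F^{T+1}\le F^T$.

(ii) Since $F(x)<\infty$, all $S_N(x)$ are finite and $z=(1-\alpha)\sum_{t\ge T}\alpha^{t-T}x_t$ exists. For every affine $a\le h_T$,

$$
\frac{\alpha^{T-1}}{1-\alpha}\,a\big((1-\alpha)x_{T-1}+\alpha z,\ z\big)=\sum_{t\ge T}\alpha^{t-1}a(x_{t-1},x_t)\le F(x)-S_{T-1}(x).
$$

By (A) we may replace $a$ by $h_T$ on the left. Take $u^T=(x_1,\dots,x_{T-1},z,z,\dots)$.

(iii) Take $u^T=(x_1,\dots,x_{T-1},x_{T-1},\dots)$ and apply Assumption 2.3. □

## 4. EXISTENCE AND INF-COMPACTNESS

Assumptions 2.1 and 2.2 are in force throughout this section. The following lemma is the only step of the main proof that uses the growth condition.

**4.1 LEMMA.** *There are an affine function $\psi:R^n\to R$ and a number $\delta>0$ such that*

$$
h(y,z)\ \ge\ \psi(y)-\alpha\psi(z)+\delta|z|\qquad\text{for all } y,z\in R^n_+ . \tag{4.1}
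$$

PROOF. Consider all affine minorants $p\cdot y+q\cdot z-c$ of $h$. The vectors $\alpha p+q$ form a nonempty convex set $D$. Suppose $D$ misses the open positive orthant. Then some $z\ne0$ satisfies $z\cdot v\le z\cdot w$ for all $v\in D$ and all $w$ in that orthant. This forces $z\ge0$ and $z\cdot v\le0$ on $D$. By (B),
$$(\operatorname{rc}h)(\alpha z,z)=\sup_{v\in D}z\cdot v\le0,$$
contrary to Assumption 2.2.

So for some minorant the least component $\delta$ of $\alpha p+q$ is positive. Put $\psi(y)=p\cdot y-c/(1-\alpha)$. Then

$$
h(y,z)\ge p\cdot y+q\cdot z-c=\psi(y)-\alpha\psi(z)+(\alpha p+q)\cdot z,
$$

and the last term is at least $\delta|z|$ when $z\ge0$. □

Now add to each partial sum the discounted value of its final state:

$$
\Phi_N(x)=S_N(x)+\alpha^N\psi(x_N),\qquad N\ge0 .
$$

Each $\Phi_N$ is lower semicontinuous on $X$, and $\Phi_0$ is the constant $\psi(x_0)$.

**4.2 LEMMA.** *For every $x\in X$, $\Phi_N(x)$ increases to $F(x)$. Moreover, if $G$ is any of $F$, $F_T$, $F^T$, and $0\le N<T$, then*

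$$
G(x)\ \ge\ \Phi_N(x)+\delta\, r_N(x). \tag{4.2}
$$

PROOF. Since $f_t\ge h$, (4.1) gives

$$
\Phi_t(x)\ge\Phi_{t-1}(x)+\delta\alpha^{t-1}|x_t| . \tag{4.3}
$$

Thus $\Phi_N(x)$ is nondecreasing in $N$. If $x$ is not summable, its limit is $+\infty=F(x)$. If $x$ is summable, then $\alpha^N\psi(x_N)\to0$, and the limit is again $F(x)$. Applying (4.3) for all $t>N$ gives (4.2) for $G=F$.

Let $G$ be $F_T$ or $F^T$, and suppose $G(x)<\infty$. Then $x_t=x_T$ for $t\ge T$. Put $y=(1-\alpha)x_{T-1}+\alpha x_T$. In the case of $F^T$ we have $y=x_{T-1}=x_T$, so in both cases

$$
G(x)\ge S_{T-1}(x)+\frac{\alpha^{T-1}}{1-\alpha}\,h(y,x_T).
$$

As $\psi$ is affine, $\psi(y)-\alpha\psi(x_T)=(1-\alpha)\psi(x_{T-1})$. Therefore (4.1) yields

$$
G(x)\ge S_{T-1}(x)+\alpha^{T-1}\psi(x_{T-1})+\delta\frac{\alpha^{T-1}}{1-\alpha}|x_T|=\Phi_{T-1}(x)+\delta\, r_{T-1}(x).
$$

This is (4.2) for $N=T-1$, and (4.3) extends it to smaller $N$. □

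**4.3 THEOREM.** Existence. *Under Assumptions 2.1 and 2.2, the level sets $\{G\le\beta\}$, $\beta\in R$, of $G=F$, $F_T$ and $F^T$ are compact in $X$. The problems $P$, $P_T$ and $P^T$ have optimal solutions, and $V$ is finite.*

PROOF. The function $F=\sup_N\Phi_N$ is lower semicontinuous, as are $F_T$ and $F^T$. By (4.2) with $N=0$, each level set $\{G\le\beta\}$ is a closed subset of

$$
K_\beta=\prod_{t\ge1}\big\{z\in R^n_+\ :\ \delta\alpha^{t-1}|z|\le\beta-\psi(x_0)\big\},
$$

a product of compact sets. So the level sets are compact and the infima are attained. Finally, $\psi(x_0)\le V<\infty$. □

A word is needed on the topology. Theorem 5.4 of [1] speaks of weak inf-compactness, where weak convergence is identified with componentwise convergence [1, (5.14)]. That is the statement just proved. For the Banach space weak topology it would be false. Take $n=1$, $x_0=0$ and $f_t(y,z)=|z|$, so that $F(x)=\|x\|$. The trajectories whose only nonzero state is $x_k=\alpha^{1-k}$ lie in $\{F\le1\}$ and tend to $0$ componentwise as $k\to\infty$. The bounded linear functional $\sum_t\alpha^{t-1}x_t$ equals $1$ on each of them, so they have no weak cluster point. The convergence theorem below holds in norm, and hence in either sense of "weak".

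## 5. CONVERGENCE OF FINITE HORIZON APPROXIMATES

The two families are handled by the same argument.

**5.1 THEOREM.** *Let Assumptions 2.1 and 2.2 hold, and let $G_T=F_T$ for all $T$. Alternatively, let Assumption 2.3 hold as well, and let $G_T=F^T$ for all $T$. Then:*

*(i) The values $\min G_T$ converge to $V$. In the first case $V_T\uparrow V$, and in the second $V^T\downarrow V$.*

*(ii) If $x^T$ is optimal for $G_T$ for each $T$, the sequence $(x^T)$ has a componentwise convergent subsequence. The limit $x$ of any such subsequence solves $P$, and $\|x^T-x\|\to0$ along that subsequence.*

*(iii) If $\bar x$ solves $P$, there are numbers $\varepsilon_T\downarrow0$ and points $u^T$, $\varepsilon_T$-optimal for $G_T$, such that $u^T_t\to\bar x_t$ for every $t$.*

PROOF. Let $\bar x$ be any solution of $P$, and let $u^T$ be the trajectories that Proposition 3.1 associates with it. The values $m_T=\min G_T$ are monotone, so they have a limit $m$, and

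$$
m\le\limsup_T G_T(u^T)\le V. \tag{5.1}
$$

Let $x^T$ be optimal for $G_T$. For large $T$ we have $m_T\le V+1$, so $x^T$ lies in the compact set $K_{V+1}$. Hence a convergent subsequence exists. Take any such subsequence, with limit $x$. Fix $N$ and pass to the limit along the subsequence in (4.2). Since $\Phi_N$ is lower semicontinuous,

$$
\Phi_N(x)+\delta\,\limsup_T r_N(x^T)\le m\le V. \tag{5.2}
$$

Letting $N\to\infty$ gives $F(x)\le m\le V$. Thus $x$ solves $P$ and $m=V$, which proves (i).

The first $N$ states of $x^T$ converge, so (5.2) also gives, along the subsequence,

$$
\limsup_T\|x^T-x\|\le\frac{V-\Phi_N(x)}{\delta}+r_N(x).
$$

The right side tends to $0$ as $N\to\infty$. This proves (ii).

By (i) and (5.1), the numbers $e_T=G_T(u^T)-m_T\ge0$ are defined and finite for large $T$, and tend to $0$. For the finitely many other $T$, replace $u^T$ by $x^T$ and put $e_T=0$. Then (iii) holds with $\varepsilon_T=1/T+\sup_{s\ge T}e_s$, because $u^T_t=\bar x_t$ for each $t$ once $T$ is large. □

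Theorems 4.3 and 5.1 contain Theorems 5.4, 6.2 and 6.4 of [1].

## 6. SUMMABILITY OF FEASIBLE TRAJECTORIES

The convergence theorems of [1] assume the full form of Grinold's condition,

$$
(\operatorname{rc}h)(\eta z,z)>0\qquad\text{for all }\eta\in[0,\alpha]\text{ and all nonzero } z\in R^n_+ . \tag{6.1}
$$

They assume in addition that every trajectory of finite cost in (1.1) is summable. Lemma 5.1 of [1] derives this from (6.1) for trajectories that grow at most exponentially or whose normalized averages converge. The discussion after that lemma suggests that the remaining trajectories need a stronger condition. We show that (6.1) suffices for all of them. As in that lemma, the proof varies the discount factor.

**6.1 PROPOSITION.** *Suppose that $h$ is proper and satisfies (6.1). If $x\in X$ and $\limsup_N S_N(x)<\infty$, then $x$ is summable.*

PROOF. The separation in Lemma 4.1 works with any $\eta\in[0,\alpha]$ in place of $\alpha$. It gives a minorant $p\cdot y+q\cdot z-c$ of $h$ for which all components of $\eta p+q$ are positive. The same minorant serves for nearby $\eta$. By the compactness of $[0,\alpha]$, there are $\gamma,L>0$ such that every $\eta$ has a minorant with $|p|,|c|\le L$ and all components of $\eta p+q$ at least $\gamma$.

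All $S_N(x)$ are finite, and $M=\sup_{N\ge0}S_N(x)$ is finite too. Let $\eta\in(0,\alpha]$. Summation by parts shows that $\sum_{t=1}^N\eta^{t-1}f_t(x_{t-1},x_t)$ is a convex combination of $S_1(x),\dots,S_N(x)$, so it is at most $M$. Inserting the minorant, we obtain

$$
M\ge p\cdot x_0+\sum_{t=1}^N\eta^{t-1}(\eta p+q)\cdot x_t-\eta^Np\cdot x_N-\frac{L}{1-\alpha}.
$$

Hence there is a constant $C>1$, independent of $N$ and $\eta$, such that $A_N=\sum_{t=1}^N\eta^{t-1}|x_t|$ satisfies

$$
A_N\le C+C\eta^N|x_N|=C+C\eta\,(A_N-A_{N-1}). \tag{6.2}
$$

If $\eta\le1/(2C)$, then (6.2) gives $A_N\le2C$. So the series $\sum_t\eta^{t-1}|x_t|$ converges for small $\eta$.

Suppose now that it diverges at some $\eta\in(0,\alpha]$, and put $\theta=1-1/C$. Since $\eta\le1$, (6.2) gives $A_{N-1}-C\le\theta(A_N-C)$. The sequence $\theta^N(A_N-C)$ is therefore nondecreasing, and it is eventually positive. By (6.2) it is bounded above by $C(\theta\eta)^N|x_N|$, so the series also diverges at $\theta\eta$.

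Divergence at $\alpha$ would thus imply divergence at $\theta^k\alpha$ for every $k$, which contradicts convergence for small $\eta$. □

Consequently, if $h>-\infty$, condition (6.1) holds and (1.1) has a feasible trajectory, then $F$ equals the objective of (1.1) on all of $X$. Theorems 4.3 and 5.1 then apply to (1.1) with no restriction on the trajectories, Assumption 2.3 still being required for convergence from above.
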